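# A Sharp Selection Threshold for the Group Lasso in Gaussian Varying-Coefficient Models with More Important Variables than Subjects

Claude

*Autonomous unpublished manuscript*

**Abstract:** Theory for the group Lasso in varying-coefficient models rests on eigenvalue conditions. When the covariates are constant in time, these force the number $q$ of important variables to be at most the number $n$ of subjects. We show that exact selection remains possible for $q\gg n$ and find how many subjects the group Lasso then needs.

We take $p$ independent standardized Gaussian covariates, common observation times, fixed coefficient functions, and Gaussian errors that may be correlated within subjects. We assume that $q/n$ and $\log p$ exceed a fixed power of $M\log n$, where $M$ controls the spread of the signal strengths and the noise level, and that no single coefficient function overlaps too much with the others or with the errors. For an explicit number $n^*$, a suitably tuned group Lasso selects exactly the important variables when $n\ge(1+\varepsilon)n^*$, and no penalty level does so when $cn^*\le n\le(1-\varepsilon)n^*$. For orthogonal coefficient functions and bounded noise, the limit is $q=n^2/(4\log p)$, although the functions themselves are not identifiable. For isotropic Gaussian coefficients and errors in a basis of size $o(q)$, no procedure improves on the group Lasso threshold, even in the constant.

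*Key words and phrases:* Basis expansion, functional response, group Lasso, high-dimensional data, phase transition, selection consistency.

## 1. Introduction

Suppose that $n$ subjects are followed over time and that

$$y_i(t)=\sum_{k=1}^p x_{ik}\beta_k(t)+\epsilon_i(t),\qquad i=1,\dots,n,\tag{1.1}$$

where only $q$ of the functions $\beta_k$ are nonzero. Wei, Huang, and Li (2011) used this model to identify transcription factors of the yeast cell cycle. Fitting whole curves by the group Lasso (Yuan and Lin (2006)), they found 67 factors. A Lasso fitted at each time point found one. This raises a basic question: how many important variables can be identified from $n$ curves?

Their theory assumes a sparse Riesz condition. Related eigenvalue conditions appear in Lounici et al. (2011), Klopp and Pensky (2015), and Barber, Reimherr, and Schill (2017). In (1.1), any such condition on the design implies $q\le n$, however often the subjects are measured. When $q>n$, the coefficient functions are not identifiable even if the important variables are known.

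Sharp selection thresholds for Gaussian designs are known when $q$ is much smaller than $n$. Wainwright (2009) obtained $2q\log(p-q)$ for the Lasso. For a fixed number of responses, Obozinski, Wainwright, and Jordan (2011) replaced the leading factor $q$ by the largest eigenvalue of the Gram matrix of the normalized coefficient vectors.

In signal processing it is known that other methods can recover supports larger than $n$. These include sparse Bayesian learning (Balkan, Kreutz-Delgado, and Makeig (2014)), covariance matching (Pal and Vaidyanathan (2015)), and message passing (Liu and Yu (2018)). Fengler et al. (2021) reached $q$ of order $n^2/\log^2(p/q)$ with covariance-based estimators, for Gaussian coefficients and many more than $q$ responses. Ramesh, Murthy, and Tyagi (2021) found the order of the sample complexity when each response has its own independent design. We know of no earlier theorem giving exact selection by the group Lasso in (1.1) with $q>n$.

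In this paper we prove such a theorem, with a sharp threshold, for independent standardized Gaussian covariates under conditions (C1)–(C4) below. In particular, $q/n$ and $\log p$ must be at least polylogarithmic in $n$. The coefficient functions are deterministic. The threshold is computed from their inner products and the error covariance. The proof shows that in this regime the group Lasso soft-thresholds the *squared* norms of the coefficient functions, which can be recovered even though the functions cannot.

Section 2 defines the estimator, Section 3 states the results, and Section 4 discusses their scope. Proofs are in the Appendix.

## 2. Basis Expansion and Penalized Estimation

Let $\nu$ be the uniform distribution on the common observation times, or on the time interval if whole curves are recorded. Let $G$ be a $d$-dimensional subspace of $L^2(\nu)$, such as a spline space. The group Lasso minimizes

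$$\frac1{2n}\sum_{i=1}^n\Big\|y_i-\sum_{k=1}^px_{ik}f_k\Big\|_{L^2(\nu)}^2+\lambda\sum_{k=1}^p\|f_k\|_{L^2(\nu)}\tag{2.1}$$

over $f_1,\dots,f_p\in G$.

Components of the data orthogonal to $G$ only add a constant to (2.1). We therefore identify each function with the coordinates of its projection in an orthonormal basis of $G$. Thus $\beta_k\in\mathbb R^d$, and the projected errors have a $d\times d$ covariance matrix $K$. Let the important variables be $1,\dots,q$, and let $B$ have rows $\beta_1',\dots,\beta_q'$.

Put $x_k=n^{-1/2}(x_{1k},\dots,x_{nk})'$, and let $Y$ have rows $n^{-1/2}y_i'$. Then (2.1) becomes

$$\frac12\Big\|Y-\sum_{k=1}^px_kb_k'\Big\|_F^2+\lambda\sum_{k=1}^p\|b_k\|.\tag{2.2}$$

Here $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. All minimizers have the same residual $E=Y-\sum_kx_k\hat\beta_k'$. They are characterized by

$$\hat\beta_k=w_kE'x_k,\quad w_k\ge0,\quad\|E'x_k\|\le\lambda,\quad\text{with equality if }w_k>0.\tag{2.3}$$

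We say that the group Lasso *selects correctly* at $\lambda$ if every minimizer has support exactly $\{1,\dots,q\}$.

## 3. Theoretical Results

All quantities may depend on $n$, and $n\to\infty$. Write $L=\log p$. For a symmetric matrix $D$ with eigenvalues $\nu_i$ and a standard normal vector $g$, define

$$\Lambda_D(u)=\log\mathbb Ee^{u(g'Dg-\operatorname{tr}D)}=\sum_i\psi(u\nu_i),\qquad\Gamma(D)=\inf_{u>0}\frac{L+\Lambda_D(u)}u,$$

where $\psi(x)=-\frac12\log(1-2x)-x$ for $x<1/2$ and $\psi(x)=\infty$ otherwise. Since $\psi(x)\le x^2/(1-2|x|)$ for $|x|<1/2$,

$$0\le\Gamma(D)\le2\|D\|_F\sqrt L+2\|D\|L.\tag{3.1}$$

Choose the unit of the response so that $\min_{k\le q}\|\beta_k\|=1$. Let

$$H=\begin{pmatrix}BB'&BK^{1/2}\\K^{1/2}B'&K\end{pmatrix},$$

and let $D_\tau$ be $H$ with its first $q$ diagonal entries replaced by $\tau$. The threshold is

$$n^*=\Gamma(D_1).\tag{3.2}$$

The overlap of the $k$th function with the other functions and the errors is $r_k=\sum_{l\ne k}(\beta_k'\beta_l)^2+\beta_k'K\beta_k$. We use the following conditions, in which $C_0$ is a sufficiently large absolute constant.

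**(C1)** The vectors $x_1,\dots,x_p$ are independent and uniform on the unit sphere of $\mathbb R^n$. The errors are independent copies of a centered Gaussian process and are independent of the covariates.

**(C2)** For some $M=M_n$, $\max_k\|\beta_k\|\le M$ and $\operatorname{tr}K\le M^2q$.

**(C3)** $\displaystyle\delta:=\max\Big\{\frac nq,\ \frac1L,\ \frac{q\max_{k\le q}r_k}{n^2}\Big\}\le(M\log n)^{-C_0}$.

**(C4)** $\liminf n/n^*>0$.

Condition (C1) describes independent Gaussian covariates scaled to have unit mean square. Condition (C2) allows the error variance to be as large as the total signal. The first two terms in (C3) place us in the regime of many important variables and very high dimension. The third prevents the overlap from concentrating on a few functions. Its version with the average of the $r_k$ is automatically $O(1/L)$, by (A.2) below. Condition (C4) excludes sample sizes of smaller order than the threshold.

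### 3.1. Selection threshold of the group Lasso

Define

$$\omega^2=\frac1n\Big(\sum_{k\le q}\|\beta_k\|^2+\operatorname{tr}K\Big),\qquad\lambda(\tau)=\omega-\frac1{2n\omega}\sum_{k\le q}(\|\beta_k\|^2-\tau).$$

**Theorem 1.** *Assume* (C1)–(C4) *and fix $\varepsilon\in(0,1)$.*

**(i)** *Suppose $n\ge(1+\varepsilon)n^*$, and let $\tau_n$ converge to a point of $(2/(2+\varepsilon),1)$. With probability tending to one, the group Lasso at $\lambda(\tau_n)$ has a unique minimizer and selects correctly. Moreover,*

$$\max_{k\le q}\big|\,2\omega\|\hat\beta_k\|-(\|\beta_k\|^2-\tau_n)\big|\to0\quad\text{in probability}.$$

**(ii)** *Suppose $n\le(1-\varepsilon)n^*$. With probability tending to one, there is no $\lambda>0$ at which the group Lasso selects correctly.*

Part (ii) covers every rule for choosing $\lambda$, including rules that know the truth. Deleting unimportant columns preserves correct selection. Hence the selection statement in (i) also applies to smaller $p$, provided $L$ is replaced by any larger number for which the conditions hold.

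When $\|D_1\|^2L=o(\|D_1\|_F^2)$, expanding $\psi$ at zero gives

$$n^*\sim2\Big\{\Big(q+\sum_{k\ne l}(\beta_k'\beta_l)^2+2\sum_k\beta_k'K\beta_k+\|K\|_F^2\Big)\log p\Big\}^{1/2}.$$

Orthogonal functions give the smallest threshold.

**Corollary 1.** *Assume* (C1)*. Let $\beta_1,\dots,\beta_q$ be orthogonal with norms in $[1,M]$, and let $\operatorname{tr}K=O(1)$. Suppose that $\min(q/n,L)\ge(M\log n)^{2C_0}$ and $4qL/n^2\to\kappa<\infty$. Then the probability that some $\lambda$ selects correctly tends to one if $\kappa<1$, and to zero if $\kappa>1$.*

**Remark 1.** Under (C1)–(C4) with bounded $M$, ranking the variables by $\|Y'x_k\|$ has threshold $\Gamma(H)$ in place of $\Gamma(D_1)$. For orthogonal functions without noise, $\Gamma(H)\ge2(L\sum_k\|\beta_k\|^4)^{1/2}$. Marginal screening thus pays for unequal signal strengths in this case, while the group Lasso does not.

### 3.2. Optimality among all procedures

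The next result shows that small bases already allow $q\gg n$, and that the constant in Theorem 1 cannot be improved in general.

**Theorem 2.** *Assume* (C1)*. Let the important set be a uniformly random $q$-subset, let its coefficient vectors be independent $N(0,I_d/d)$, and let $K=\sigma^2I_d/d$ with $0\le\sigma^2\le q$. Suppose that $d=o(q)$, $p\ge2q$ and $\min(q/n,L)\ge(\log n)^{2C_0}$. Fix $\varepsilon\in(0,1)$ and put*

$$N^*=2(q+\sigma^2)\sqrt{L/d}.$$

**(i)** *If $n\ge(1+\varepsilon)N^*$, the group Lasso with a penalty depending only on $(n,q,\sigma,\varepsilon)$ selects correctly with probability tending to one.*

**(ii)** *If $n\le(1-\varepsilon)N^*$, every function of $(x_1,\dots,x_p,Y)$ equals the important set with probability tending to zero.*

In this setting, when $\sigma^2=o(q)$, $n$ subjects suffice for up to $(n/2)\sqrt{d/\log p}$ important variables, and a convex program attains this limit.

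## 4. Concluding Remarks

Under our conditions, selection consistency of the group Lasso needs neither a sparse Riesz condition nor an adaptive second stage. It does not even need consistent estimation: in Theorem 1(i), the estimates of the important functions shrink to zero.

The results have limits. They concern independent covariates that are constant in time. The penalty in Theorem 1(i) depends on the signal strengths and on $\operatorname{tr}K$, and we do not analyze data-driven tuning. We have not optimized $C_0$. The exact threshold for $q\asymp n$, or for $p$ polynomial in $n$, is not determined here.

## Appendix: Proofs

The weighted form (2.3) of the group Lasso is standard (Bach et al. (2012)). Haghighatshoar and Caire (2018) interpret it as covariance estimation. The device of leaving out one variable is due, in this form, to El Karoui et al. (2013). The convex hull argument in Theorem 1(ii) follows the viewpoint of Donoho and Tanner (2009).

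**Notation.** Until the proof of Corollary 1, assume (C1)–(C4). Put

$$X=(x_1,\dots,x_q),\quad\rho=q/n,\quad\theta_k=\|\beta_k\|,\quad T=B'B+K,\quad\Pi=\operatorname{diag}(I_q,0).$$

Write $Y=XB+\Xi K^{1/2}$, where $\Xi$ has independent $N(0,1/n)$ entries. For symmetric $Q$, let $\|Q\|_L=(\sqrt L\|Q\|_F+L\|Q\|)/n$, and let $[Q]_0$ be its traceless part.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-b})$ for every fixed $b$. We write $\xi\prec\zeta$, or $\xi=O_\prec(\zeta)$, if $|\xi|\le(M\log n)^C\zeta$ w.o.p. for an absolute constant $C$. Such bounds survive polynomially many unions. Only finitely many exponents $C$ occur, so we can choose $C_0$ such that $\xi\prec\delta^{1/8}$ implies $\xi=o(1)$ w.o.p. The symbol $\lesssim$ hides only constants.

The map $(D,t)\mapsto t\{L+\Lambda_{D/t}(1)\}$ is jointly convex and positively homogeneous. Hence $\Gamma$ is subadditive, and (3.1) gives

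$$|\Gamma(D)-\Gamma(\tilde D)|\le2n\|D-\tilde D\|_L.\tag{A.1}$$

Conditioning on $|g_1|,\dots,|g_q|$ and using Jensen's inequality gives $\Lambda_{D_1}(u)\ge\Lambda_\Pi(u)\ge qu^2$. Therefore $n^*\ge2\sqrt{qL}$, and (C4) yields $L\lesssim n^2/q\le\delta n$.

Since $\Lambda_{D_1}(u)/u$ is nondecreasing, (C4) also gives $\Lambda_{D_1}(u_0)\le L$ for some $u_0\asymp L/n$. As $D_1\succeq-M^2I$, the eigenvalues of $u_0D_1$ lie in $[-1/2,1/2)$, where $\psi(x)\ge x^2/2$. The matrices $T$ and $H$ have the same nonzero eigenvalues. We conclude that

$$\begin{gathered}q\le\|D_1\|_F^2\lesssim n^2/L,\qquad\|D_1\|+\|T\|\lesssim n/L,\\ \delta^{-1}\le L\lesssim\delta n,\qquad\delta^{-1}\le\rho\le\omega^2\le2M^2\rho.\end{gathered}\tag{A.2}$$

In particular, $\sqrt q/n\lesssim\delta^{1/2}$, $\ n^{-1/2}\lesssim\delta$, and $\|I_n\|_L\lesssim\delta^{1/2}$.

We use four known results.

**(F1)** *Hanson–Wright inequality* (Rudelson and Vershynin (2013)). If $\zeta$ has independent centered coordinates with sub-Gaussian norms $O(n^{-1/2})$, then with probability at least $1-2e^{-t}$,
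$$|\zeta'D\zeta-\mathbb E\zeta'D\zeta|\lesssim(\|D\|_F\sqrt t+\|D\|t)/n.$$
Normalizing a Gaussian vector shows that, for $x$ uniform on the sphere and independent of $Q$ and $V$,
$$|x'Qx-\operatorname{tr}Q/n|\prec\|[Q]_0\|_F/n,\qquad\|V'x\|\prec\|V\|_F/\sqrt n.$$

**(F2)** *Kernel matrix bound* (Bandeira et al. (2024)). Let $\Theta_{kl}=(x_k'x_l)^2$ for $k,l\le q$, with $q\ge n$. For each fixed $b$, with probability $1-O(n^{-b})$,
$$\|\Theta-\mathbb E\Theta\|\le C_b(1/n+\sqrt q/n+q/n^2).$$
Write $F_u=\sum_{l\le q}u_lx_lx_l'$. Since $\mathbb E\Theta\succeq(1-1/n)I$, it follows that w.o.p. $\|F_u\|_F^2\ge\|u\|^2/2$ for all $u$.

**(F3)** *Noncommutative Khintchine inequality* (Lust-Piquard and Pisier (1991)). Let $\mathcal Z$ be a linear combination of fixed operators on a $q$-dimensional Euclidean space, with independent sign or standard normal coefficients. Suppose $\mathbb E\|\mathcal Zu\|^2\le s^2$ and $\mathbb E\|\mathcal Z^*v\|^2\le s^2$ for all unit vectors $u,v$. Then
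$$(\mathbb E\|\mathcal Z\|^r)^{1/r}\lesssim\sqrt r\,q^{1/r}s,\qquad r\ge2.$$
The dimension of the range does not enter, because both variance operators have trace at most $qs^2$.

**(F4)** *Matrix Chernoff bound* (Tropp (2012)). A sum $R$ of independent positive semidefinite $m\times m$ matrices of norm at most $b$ satisfies $\|R\|\lesssim\|\mathbb ER\|+b(t+\log m)$ with probability at least $1-e^{-t}$.

Let $Z=(X,\Xi)$. For symmetric $D$, put $W(D)=ZDZ'-n^{-1}(\operatorname{tr}D)I$. Then
$$YY'=\omega^2I+W(H),\qquad S:=XX'-\rho I=W(\Pi).$$

**Lemma A.1.** *Let $D$ be deterministic.*

(a) *W.o.p., $\|W(D)\|\lesssim\|D\|+\|D\|_F/\sqrt n$. Every entry of $W(D)$ is $O_\prec(\|D\|_F/n)$.*

(b) *$\|W(D)\|_F=(1+o_P(1))\|D\|_F$.*

(c) *On a fixed subspace of dimension $o(n)$, and for fixed $\eta>0$, w.o.p. $|\|Zh\|-\|h\||\le\eta\|h\|$ for all $h$.*

(d) *Simultaneously for all $J\subset\{1,\dots,q\}$, the submatrix $X_J$ satisfies $\|X_J\|^2\prec1+|J|/n$.*

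**Proof.** For a fixed unit vector $v$, (F1) applies to $Z'v$. Taking $t=Cn$ and a $1/4$-net gives the operator bound in (a). Taking $t=\log^2n$ and polarizing gives the entrywise bound. For (d), take $D$ to be the projection on $J$, set $t=C(n+|J|\log q)$, and use a union bound.

By tensorization, the law of $Z$ satisfies logarithmic Sobolev and Poincaré inequalities with constant $O(1/n)$. For a unit vector $h$, the map $Z\mapsto\|Zh\|$ is 1-Lipschitz and has second moment one. Concentration and a net give (c).

For (b), expand $W(D)$ over unordered pairs of columns of $Z$. The terms are orthogonal in expectation, which gives $\mathbb E\|W(D)\|_F^2=(1+O(1/n))\|D\|_F^2$. The gradient of $\|W(D)\|_F$ has norm at most $2\|ZD\|_F$, and $\mathbb E\|ZD\|_F^2=\|D\|_F^2$. So the variance of $\|W(D)\|_F$ is $O(\|D\|_F^2/n)$. ∎

**Lemma A.2.** *Fix $\eta\in(0,1/4)$.*

(a) *If $Q$ is traceless, symmetric and independent of $(x_j)_{j>q}$, then w.o.p.*
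$$\max_{j>q}x_j'Qx_j\le(1+3\eta)\Gamma(Q)/n.$$

(b) *With probability tending to one, simultaneously for all traceless symmetric $Q$,*
$$\max_{j>q}x_j'Qx_j\ge(1-3\eta)\Gamma(Q)/n.$$

**Proof.** Assume $Q\ne0$, write $x=g/\|g\|$, and put $U=g'Qg$. The event $|\|g\|^2/n-1|>\eta$ has probability $o(e^{-3L})$, because $L=o(n)$. Chernoff's bound gives $P\{U>(1+\eta)\Gamma(Q)\}\le e^{-(1+\eta)L}$. This proves (a).

For (b), tilt the law of $g$ by $\exp\{uU-\Lambda_Q(u)\}$. In an eigenbasis of $Q$, the tilted variances are $s_i=(1-2u\nu_i)^{-1}$. Choose $u>0$ so that the relative entropy is

$$u\Lambda_Q'(u)-\Lambda_Q(u)=\tfrac12\sum_i(s_i-1-\log s_i)=(1-\eta)L.$$

This is possible because the left side increases continuously from zero to infinity. The tilted mean $t=\Lambda_Q'(u)$ then satisfies $t\ge(1-\eta)\Gamma(Q)$ and $ut\ge(1-\eta)L$. Under the tilted law,

$$u(U-t)=\tfrac12\sum_i(s_i-1)(\chi_i^2-1),$$

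where the $\chi_i^2$ are independent chi-squared variables with one degree of freedom.

The $s_i$ exceeding $L^{2/3}$ have sum at most $4L$, so there are at most $4L^{1/3}$ of them. With probability $e^{-o(L)}$, all the corresponding $|\chi_i^2-1|$ are at most $1/L$. The remaining terms have variance $O(L^{5/3})$, because $(s-1)^2\le2\max(1,s)(s-1-\log s)$. Thus $|u(U-t)|\lesssim L^{5/6}$ with tilted probability $e^{-o(L)}$.

Changing measure back gives, uniformly in $Q$ and for large $n$,

$$P\{x'Qx\ge(1-3\eta)\Gamma(Q)/n\}\ge p^{-1+\eta/2}.$$

Sets of the form $\{x:x'Qx\ge c\}$ have VC dimension at most $n^2+1$. The $\epsilon$-net theorem (Haussler and Welzl (1987)) says that $m$ independent points hit every such set of probability at least $\pi$, with probability tending to one, if $m\pi\gg n^2\log m$. Here $m=p-q$ and $p^{\eta/2}\gg n^2L$, so (b) follows. ∎

**Lemma A.3.** *If $D$ is deterministic and $\|D\|_L=O(1)$, then $\Gamma(W(D))=\Gamma(D)+o_P(n)$.*

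**Proof.** Fix $\eta>0$. Let $D^+$ be the spectral part of $D$ with eigenvalues of modulus above $\eta n/L$. Its rank is $O(L/\eta^2)=o(n)$, and $\operatorname{tr}D^+/n=o(n/L)$.

By Lemma A.1(c), $ZD^+Z'$ is within $o_P(n/L)$ in operator norm of a matrix with the same nonzero eigenvalues as $D^+$. By Lemma A.1(a), $\|W(D-D^+)\|\lesssim\eta n/L+o(n/L)$.

Let $\nu_i$ and $\tilde\nu_i$ be the eigenvalues of $LD/n$ and $LW(D)/n$, padded with zeros. Since $\eta$ is arbitrary, Weyl's inequality and Lemma A.1(b) show that they can be paired so that

$$\max_i|\nu_i-\tilde\nu_i|=o_P(1),\qquad\sum\nu_i^2=O(L),\qquad\sum\tilde\nu_i^2-\sum\nu_i^2=o_P(L).$$

Now $\Gamma(D)/n=\inf_uu^{-1}\{1+L^{-1}\sum_i\psi(u\nu_i)\}=O(1)$. Take $u$ attaining this infimum within $\eta$, and replace it by $(1-\eta)\min(u,1/\eta)$. The value increases by $O(\eta)$. The new $u$ is bounded away from zero, and all $u\nu_i$ lie in a compact subset of $(-\infty,1/2)$ depending on $\eta$. On a slightly larger compact set,

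$$|\psi(x)-x^2-\psi(y)+y^2|\le C_\eta|x-y|(x^2+y^2).$$

Hence $\sum\psi(u\tilde\nu_i)=\sum\psi(u\nu_i)+o_P(L)$, and $\Gamma(W(D))\le\Gamma(D)+O(\eta n)+o_P(n)$. The reverse inequality is proved in the same way. ∎

We now construct the solution on the important variables. For $w\in\mathbb R^q$, possibly with negative entries, put

$$A(w)=I+F_w,\qquad E(w)=A(w)^{-1}Y,\qquad g_l(w)=\|E(w)'x_l\|^2.$$

Suppose $Y=AE$ and $\bar Y=\bar A\bar E$, with $A=A(w)$ and $\bar A=A(\bar w)$. Set $\Delta=E-\bar E$. Then $2(Y-\bar Y)=(A+\bar A)\Delta+(A-\bar A)(E+\bar E)$. Taking the Frobenius inner product with $\Delta$ gives

$$\langle\Delta,(A+\bar A)\Delta\rangle+\sum_l(w_l-\bar w_l)(\|E'x_l\|^2-\|\bar E'x_l\|^2)=2\langle Y-\bar Y,\Delta\rangle.\tag{A.3}$$

If $Y=\bar Y$, we also have

$$F_{w-\bar w}E=-\bar A\Delta.\tag{A.4}$$

**Proposition A.1.** *Let $\bar\tau=\frac12+q^{-1}\sum_k\theta_k^2$. Take $\tau_0\in[-1/4,\bar\tau]$, $\lambda=\lambda(\tau_0)$ and $a_0=\omega/\lambda$. There is a vector $w$, depending only on $Z$, such that w.o.p. $I/2\preceq A(w)\preceq5I$ and $E=E(w)$ has the following properties, with constants uniform in $\tau_0$.*

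(a) *$g_l(w)=\lambda^2$ for all $l\le q$, and $\|F_uE\|_F\gtrsim\sqrt\rho\,\|u\|$ for all $u$.*

(b) *$\max_l|2\omega\lambda w_l-(\theta_l^2-\tau_0)|\prec\delta^{1/4}$.*

(c) *$\lambda^2-\|E\|_F^2/n=\tau_0/a_0^2+O_\prec(\delta^{1/4})$, and $\|a_0^2[EE']_0-W(D_{\tau_0})\|_L\prec\delta^{1/4}$.*

**Proof.**

*Step 1: trial weights.* For $\tau\in[-1/2,\bar\tau+1/2]$, define

$$a=\frac\omega{\lambda(\tau)},\qquad w_l^\circ=\frac{a(\theta_l^2-\tau)}{2\omega^2},\qquad A^\circ=A(w^\circ),\qquad E^\circ=E(w^\circ),\qquad\mu^\circ=\frac{\|E^\circ\|_F^2}n.$$

Since $q\le\sum\theta_k^2\le n\omega^2$, we have $2/3\le a\le4$. Put $N=W(H-D_\tau)/(2\omega^2)$. Direct calculation gives

$$A^\circ=a(I+N),\qquad YY'=\omega^2(I+2N)+W(D_\tau).$$

Lemma A.1(a) and (A.2) give

$$\begin{gathered}\|N\|\prec\rho^{-1/2},\qquad\|W(D_\tau)\|_L\prec1,\qquad\|S\|\lesssim\sqrt\rho,\\ \|Y\|^2\prec n/L,\qquad\|Y\|_F^2/n=\omega^2+O_\prec(\delta^{1/2}).\end{gathered}\tag{A.5}$$

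These hold for all $\tau$ at once, since the matrices are affine in $\tau$. We have the identity

$$a^2E^\circ E^{\circ\prime}=\omega^2I-\omega^2N^2(I+N)^{-2}+(I+N)^{-1}W(D_\tau)(I+N)^{-1}.$$

Together with $\omega^2\|N\|^2\prec1$, it yields

$$\|a^2E^\circ E^{\circ\prime}-\omega^2I-W(D_\tau)\|_L\prec\delta^{1/2}.\tag{A.6}$$

Also $\mu^\circ=(\omega/a)^2\{1+O_\prec(\delta^{1/2})\}$.

Put $\ell(\tau)=\mu^\circ+\tau/a^2$. Then $\ell(\tau)=\lambda(\tau)^2\{1+O_\prec(\delta^{1/2})\}$, and differentiation gives $|\ell'(\tau)|\prec\rho$. The function $\lambda(\tau)$ is affine with slope at least $\omega/(4M^2)$. By the intermediate value theorem, w.o.p. some $\tau\in n^{-3}\mathbb Z$ satisfies

$$|\ell(\tau)-\lambda^2|\le\delta,\qquad|\tau-\tau_0|\prec\delta^{1/2}.\tag{A.7}$$

In Steps 2–5, $\tau$ is deterministic and we work on the event that the first inequality in (A.7) holds. A union bound over the grid then lets us use the conclusions at the random grid point.

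Let $\mathcal B=\{w:\|w-w^\circ\|_\infty\le1/(20\rho)\}$. W.o.p. $\rho I/2\preceq XX'\preceq2\rho I$. Hence, throughout $\mathcal B$, we have $|w_l|\prec1/\rho$ and $I/2\preceq A(w)\preceq5I$. The same matrix bounds hold for $A_k(w)=A(w)-w_kx_kx_k'$.

*Step 2: leaving out one variable.* Let $z\in\mathcal B$ be independent of $x_k$, with $z_k=w_k^\circ$. Put

$$Y_k=Y-x_k\beta_k',\qquad\bar E=A_k(z)^{-1}Y_k,\qquad h=x_k'A_k(z)^{-1}x_k,\qquad v=E(z)'x_k.$$

The event that the bounds on $A_k$ hold throughout $\mathcal B$ does not involve $x_k$. Off this event, all quantities that omit $x_k$ may be given fixed values. The equation $A(z)E(z)=Y$ gives

$$E(z)=\bar E+A_k(z)^{-1}x_k(\beta_k-z_kv)',\qquad(1+z_kh)v=\bar E'x_k+h\beta_k.\tag{A.8}$$

By (F1), $\|\bar E'x_k\|\prec\sqrt\rho$. Thus $\|v\|\prec\sqrt\rho$ and $\|E(z)-\bar E\|_F\prec1$. Define

$$\eta=\delta^{1/2}+\big|\|\bar E\|_F^2/n-\mu^\circ\big|+\|\bar E-E^\circ\|_F/\sqrt n+\|z-w^\circ\|_1/n.$$

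From (F1), (A.5) and (A.6),

$$\|\bar E'x_k\|^2=\mu^\circ+O_\prec(\eta),\qquad x_k'\bar E\beta_k\prec\delta^{1/2}.$$

Moreover, $|\operatorname{tr}\{A_k(z)^{-1}-A^{\circ-1}\}|\le4(\|z-w^\circ\|_1+|w_k^\circ|)$, so (F1) gives $h=1/a+O_\prec(\eta)$. Take squared norms in the second equation of (A.8). Since $z_k\prec1/\rho$ and $\mu^\circ\prec\rho$,

$$g_k(z)=\mu^\circ-\frac{2\mu^\circ z_k}a+\frac{\theta_k^2}{a^2}+O_\prec(\eta)=\ell(\tau)+O_\prec(\eta).\tag{A.9}$$

For $z=w^\circ$, denote $\bar E$ by $E_k^\circ$. Then $\|E_k^\circ-E^\circ\|_F\prec1$ and $\|E^\circ\|_F\prec\sqrt q$, so $\eta\prec\delta^{1/2}$. Hence

$$\max_k|g_k(w^\circ)-\lambda^2|\prec\delta^{1/2}.\tag{A.10}$$

*Step 3: curvature at the trial weights.* We show that w.o.p.

$$\|F_uE^\circ\|_F\gtrsim\sqrt\rho\,\|u\|\quad\text{for all }u\in\mathbb R^q.\tag{A.11}$$

Multiplying the $x_k$ by independent signs $s_k$ preserves their law and leaves $F_u$ and $A^\circ$ unchanged. We may therefore take $Y=\sum_ks_kx_k\beta_k'+\Xi K^{1/2}$ and condition on $X$.

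Put $h_{kl}=x_k'A^{\circ-1}x_l$. The Sherman–Morrison formula and (F1) give $h_{kl}\prec n^{-1/2}$ for $k\ne l$. Apply (F4) to the vectors $x_l\otimes\beta_l$, which lie in a space of dimension at most $nq$. This gives $\|\sum_lu_lx_l\beta_l'\|_F\prec\|u\|$ for all $u$. Fix $X$ satisfying these bounds, (F2), and the bounds on $XX'$ and $A^\circ$ from Step 1.

Write $F_uE^\circ=\sum_lu_ls_lh_{ll}x_l\beta_l'+\mathcal Zu$. The first term is $O_\prec(\|u\|)$, which is negligible. The second is

$$\mathcal Zu=\sum_lu_lx_l\xi_l',\qquad\xi_l=\sum_{k\ne l}s_kh_{lk}\beta_k+K^{1/2}\Xi'A^{\circ-1}x_l.$$

It splits into independent centered summands, $\mathcal Z=\sum_{k=0}^q\mathcal Z_k$, where

$$\mathcal Z_0u=F_uA^{\circ-1}\Xi K^{1/2},\qquad\mathcal Z_ku=s_kf_k\beta_k',\qquad f_k=F_uA^{\circ-1}x_k-u_kh_{kk}x_k.$$

Equip $\mathbb R^q$ with the Euclidean norm $|u|=\|F_u\|_F$, which is at least $\|u\|/\sqrt2$. The bounds on $XX'$ and $A^\circ$ give $\sum_k\|f_k\|^2\asymp\rho|u|^2$. Since $\theta_k\ge1$,

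$$\sum_k\|\mathcal Z_ku\|_F^2\gtrsim\rho|u|^2.$$

It remains to bound the cross terms. For $J\subset\{0,\dots,q\}$, let $\mathcal Z_J$ and $\xi_l^J$ be the partial sums over $J$. The covariance of $\xi_l^J$ is at most $O_\prec(1/n)\,T$. Hence, for every $n\times d$ matrix $V$,

$$\mathbb E\|\mathcal Z_Ju\|_F^2\prec\rho|u|^2,\qquad\mathbb E|\mathcal Z_J^*V|^2\le2\sum_l\mathbb E(x_l'V\xi_l^J)^2\prec\delta\rho\|V\|_F^2.\tag{A.12}$$

Let $r=\lceil\log n\rceil$. By (F3), $\|\mathcal Z_J\|$ has $L^r$ norm $O_\prec(\sqrt\rho)$.

Now condition on the summands in $J^c$ and consider $\mathcal Z_J^*\mathcal Z_{J^c}$. For $|u|=1$, (A.12) bounds one of its variances by $O_\prec(\delta\rho\|\mathcal Z_{J^c}\|^2)$. Writing $\tilde\xi_l=\xi_l^{J^c}$, the other satisfies

$$\begin{aligned}\mathbb E|\mathcal Z_{J^c}^*\mathcal Z_Ju|^2&\le2\sum_{k,l}(x_l'f_k)^2(\beta_k'\tilde\xi_l)^2+\frac2n\sum_l\|A^{\circ-1}F_ux_l\|^2\,\tilde\xi_l'K\tilde\xi_l\\&\lesssim\rho^2\max_{k,l}(\beta_k'\tilde\xi_l)^2+\delta\rho\max_l\|\tilde\xi_l\|^2.\end{aligned}$$

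By the Khintchine–Kahane inequality, the two maxima have $L^r$ norms $O_\prec(\delta)$ and $O_\prec(\rho)$. Another application of (F3) shows that $\|\mathcal Z_J^*\mathcal Z_{J^c}\|$ has $L^r$ norm $O_\prec(\delta^{1/2}\rho)$.

Finally, $\sum_{k\ne l}\mathcal Z_k^*\mathcal Z_l$ is four times the average of $\mathcal Z_J^*\mathcal Z_{J^c}$ over all $J$. By Minkowski's and Markov's inequalities, its norm is $O_\prec(\delta^{1/2}\rho)$. This proves (A.11).

*Step 4: average bounds.* Let $w$ minimize $\operatorname{tr}\{Y'A(w)^{-1}Y\}+\lambda^2\sum_lw_l$ over $\mathcal B$. Put $E=E(w)$ and $\Delta=E-E^\circ$. The partial derivatives of the objective are $\lambda^2-g_l(w)$, so

$$(w_l-z_l)\{g_l(w)-\lambda^2\}\ge0\quad\text{for all }z\in\mathcal B\text{ and all }l.\tag{A.13}$$

If $g_l(w)\ne\lambda^2$, then $w_l$ is an endpoint of its interval. Thus (A.3) and (A.10) give

$$\|\Delta\|_F^2+\frac1{20\rho}\sum_l|g_l(w)-\lambda^2|\le\sum_l(w_l-w_l^\circ)\{g_l(w^\circ)-\lambda^2\}\prec\delta^{1/2}n.$$

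We also have $\|E\|_F^2/n=q^{-1}\sum_lg_l(w)-\langle E,SE\rangle/q$, and likewise for $E^\circ$. The last terms of these two identities differ by at most $\|S\|\|\Delta\|_F(\|E\|_F+\|E^\circ\|_F)/q$. Therefore

$$\|\Delta\|_F\prec\delta^{1/4}\sqrt n,\qquad\big|\|E\|_F^2/n-\mu^\circ\big|\prec\delta^{1/4}.\tag{A.14}$$

*Step 5: coordinatewise bounds.* Fix $k$. Let $(z_l)_{l\ne k}$ solve the problem of Step 4 with variable $k$ removed from both $Y$ and $A$, and set $z_k=w_k^\circ$. Then $z$ is independent of $x_k$. Define $\bar E$ as in Step 2 and put $\bar g_l=\|\bar E'x_l\|^2$. By (A.13) for the two problems,

$$(w_l-z_l)\{g_l(w)-\bar g_l\}\ge0,\qquad l\ne k.\tag{A.15}$$

Apply (A.3) with $\bar Y=Y_k$ and $\bar A=A_k(z)$. For $e=\|E-\bar E\|_F$, it gives

$$e^2\le2Me+|w_k|\,e\,(2\|\bar E'x_k\|+e).$$

Hence $e\prec1$.

We first transfer (A.11) to $E$. The matrix $\bar E-E_k^\circ$ is independent of $x_k$, and it is within $O_\prec(1)$ of $\Delta$ in Frobenius norm. Thus (F1) and (A.14) give $\max_k\|\Delta'x_k\|\prec1$.

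Split a unit vector $u$ into its $s=\lceil\delta^{1/4}q\rceil$ largest coordinates and the rest. The remaining coordinates have modulus at most $s^{-1/2}$. Lemma A.1(d) gives

$$\|F_u\Delta\|_F\prec\sqrt{1+s/n}\,\max_k\|\Delta'x_k\|+s^{-1/2}\rho\,\|\Delta\|_F\prec\delta^{1/8}\sqrt\rho.$$

So (A.11) holds with $E$ in place of $E^\circ$.

Next we show that $z$ nearly satisfies the optimality conditions of the full problem. Both $\bar E$ and $E(z)$ are within $O_\prec(1)$ of $E$. By (A.4), (A.11) and (A.14),

$$\|z-w^\circ\|_1\lesssim\sqrt{q/\rho}\,\|E(z)-E^\circ\|_F\prec\delta^{1/4}n.$$

Consequently $\eta\prec\delta^{1/4}$ in (A.9), and

$$|g_k(z)-\lambda^2|\prec\delta^{1/4}.\tag{A.16}$$

For $l\ne k$, put $c_l=x_l'A_k(z)^{-1}x_k$ and $b=\beta_k-z_kv$. Then $c_l\prec n^{-1/2}$ and $\|b\|\prec1$. By (A.8),

$$g_l(z)-\bar g_l=2c_l\,x_l'\bar Eb+c_l^2\|b\|^2.$$

Lemma A.1(c) gives $\|Y_k\beta_k\|\lesssim\sqrt{r_k}$. Hence $\|\bar Eb\|\prec\sqrt{r_k}+\sqrt{n/(L\rho)}$. Using $\|X\|\lesssim\sqrt\rho$ and (C3),

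$$\Big(\sum_{l\ne k}\{g_l(z)-\bar g_l\}^2\Big)^{1/2}\prec\frac{\sqrt q}n\big(\|\bar Eb\|+1\big)\prec\delta^{1/2}.\tag{A.17}$$

Now apply (A.3) to $w$ and $z$, with the same $Y$. Use (A.4) and the curvature bound at $E$ on the left, and (A.13) and (A.15) on the right. This gives

$$\rho\|w-z\|^2\lesssim\|E-E(z)\|_F^2\le\sum_{l\ne k}(w_l-z_l)\{g_l(z)-\bar g_l\}+(w_k-z_k)\{g_k(z)-\lambda^2\}.$$

By (A.16) and (A.17), $\|w-z\|\prec\delta^{1/4}/\rho$. Since $z_k=w_k^\circ$ and $k$ was arbitrary,

$$\|w-w^\circ\|_\infty\prec\delta^{1/4}/\rho.\tag{A.18}$$

*Step 6: conclusion.* By (A.18), $w$ is interior to $\mathcal B$. Hence $g_l(w)=\lambda^2$ for every $l$, which completes (a). Part (b) follows from (A.18) and (A.7). The first claim in (c) follows from (A.14) and (A.7).

By (A.4) and (A.18), $\|\Delta\|\prec\delta^{1/4}\sqrt{n/L}$. Combine this with (A.5), (A.14) and $EE'-E^\circ E^{\circ\prime}=\Delta E'+E^\circ\Delta'$ to get

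$$\|EE'-E^\circ E^{\circ\prime}\|_L\prec\delta^{1/4}.$$

Taking the traceless part at most doubles $\|\cdot\|_L$. By Lemma A.1(a), it changes $W(D_\tau)$ by only $O_\prec(1)I$. The second claim in (c) now follows from (A.6) and (A.7). ∎

**Proof of Theorem 1.** By (A.1) and Lemma A.1, both $\Gamma(W(D_\tau))/n$ and $\Gamma(D_\tau)/n$ are Lipschitz in $\tau$, with constant $O_P(1)$. So Lemma A.3 holds uniformly over $\tau\in[-1/4,3/2]$.

Note that $\|E'x_j\|^2=\|E\|_F^2/n+x_j'[EE']_0x_j$. Lemma A.2 and Proposition A.1(c) therefore give

$$\max_{j>q}\|E'x_j\|^2-\lambda^2=a_0^{-2}\Big\{\frac{\Gamma(D_{\tau_0})}n-\tau_0\Big\}+o_P(1).\tag{A.19}$$

This is uniform over any deterministic set of polynomially many $\tau_0\in[-1/4,3/2]$. We also use $D_\tau=D_1-(1-\tau)\Pi$ and $\Gamma(\pm\Pi)\le2\sqrt{qL}+o(n)$.

*Part (i).* Take $\tau_0=\tau_n$. By subadditivity and $2\sqrt{qL}\le n^*$,

$$\frac{\Gamma(D_{\tau_0})}n\le\frac{2-\tau_0}{1+\varepsilon}+o(1).$$

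The right side stays below $\tau_0$ by a fixed amount. By (A.19), $\|E'x_j\|<\lambda$ for all $j>q$, with probability tending to one. Proposition A.1(b) shows that every $w_l$ is positive. Hence $\hat\beta_l=w_lE'x_l$ for $l\le q$, with all other coefficients zero, satisfies (2.3).

Any other minimizer has the same residual. It therefore vanishes for $j>q$, and its weights $\bar w$ satisfy $F_{\bar w-w}E=0$. Proposition A.1(a) gives $\bar w=w$. Finally $\|\hat\beta_l\|=\lambda w_l$, so the statement about norms is Proposition A.1(b).

*Part (ii).* We have $n^*/n\ge1+\varepsilon$. For each $n$, one of two cases holds.

*Case A: $2\sqrt{qL}\ge(1+\varepsilon/4)n$.* Put $t=(1+\varepsilon/8)n/q$. By Lemma A.1, $\|tS\|=o_P(1)$. The relative entropy of $N(0,I+tS)$ with respect to $N(0,I)$ is

$$(1+o_P(1))\,t^2\|S\|_F^2/4=(1+o_P(1))\,t^2q/4,$$

which is below $L$ with probability tending to one.

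The variational inequality for relative entropy then gives $ut\langle Q,S\rangle\le L+\Lambda_Q(u)$ for all $u>0$ and all symmetric $Q$. Hence $\Gamma(Q)\ge t\langle Q,S\rangle$. Since also $\Gamma\ge0$, Lemma A.2(b) with small $\eta$ gives

$$\max_{j>q}x_j'Qx_j\ge\langle Q,XX'/q\rangle\quad\text{for all traceless symmetric }Q.$$

The matrices $x_jx_j'$ and $XX'/q$ all have trace one. By the separation theorem, $XX'/q=\sum_{j>q}\pi_jx_jx_j'$ for some probability vector $\pi$.

Suppose that, at some $\lambda$, a minimizer has support $\{1,\dots,q\}$, with weights $\bar w>0$ and residual $\bar E$. For small $s>0$, subtract $s/q$ from each of these weights and give weight $s\pi_j$ to each $j>q$. Multiply the new weights by $\bar E'x_k$ to obtain new coefficients. The fit is unchanged, and the penalty does not increase because $\|\bar E'x_j\|\le\lambda$. So this is another minimizer. Its penalty must equal the old one, so some coefficient with $j>q$ is nonzero. Selection is therefore not correct.

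*Case B: $2\sqrt{qL}<(1+\varepsilon/4)n$.* Subadditivity gives $\Gamma(D_\tau)\ge n^*-|1-\tau|(1+\varepsilon/4+o(1))n$. Thus, for large $n$,

$$\Gamma(D_\tau)/n-\tau\ge\varepsilon/2\quad\text{for all }\tau\in[-1/4,\,1+\varepsilon/8].\tag{A.20}$$

Apply Proposition A.1 simultaneously on a grid of mesh $n^{-10}$ in $[-1/4,\bar\tau]$ that includes both endpoints. Suppose that selection is correct at some $\bar\lambda$, with weights $\bar w>0$ and residual $\bar E$. There are three possibilities.

1. *$\bar\lambda>\lambda(\bar\tau)$.* At $\tau_0=\bar\tau$, Proposition A.1(b) gives $\sum_lw_l<0$. The second term in (A.3) is then $(\lambda^2-\bar\lambda^2)\sum_l(w_l-\bar w_l)>0$. The first term is nonnegative and the right side is zero, a contradiction.

2. *$\bar\lambda<\lambda(-1/4)$.* At $\tau_0=-1/4$ all weights are positive. Hence $E/\lambda$ minimizes $\lambda\|V\|_F^2/2-\langle V,Y\rangle$ over $\{V:\max_{l\le q}\|V'x_l\|\le1\}$. The same holds for $\bar E/\bar\lambda$ with $\bar\lambda$ in place of $\lambda$. Adding the two optimality inequalities shows that $\|\bar E\|_F/\bar\lambda\ge\|E\|_F/\lambda$. By Proposition A.1(c), $\|E\|_F^2/n>\lambda^2$. Lemma A.2(b) now gives $\max_{j>q}\|\bar E'x_j\|^2\ge\|\bar E\|_F^2/n>\bar\lambda^2$, contrary to (2.3).

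3. *$\lambda(-1/4)\le\bar\lambda\le\lambda(\bar\tau)$.* Choose a grid point $\tau_0$ with $|\lambda^2-\bar\lambda^2|\prec n^{-9}$. Comparison with the zero solution gives $\bar\lambda^2\sum_l\bar w_l\le\|Y\|_F^2/2$, so $\sum_l\bar w_l\lesssim n$. Then (A.3) gives $\|E-\bar E\|_F\prec n^{-4}$. By (A.4) and Proposition A.1(a), $\|w-\bar w\|\prec n^{-3}$. Since the weakest variable has positive weight in $\bar w$, Proposition A.1(b) forces $\tau_0\le1+o(1)$. Also $\max_{j>q}\|E'x_j\|^2\le\lambda^2+o(1)$, by (2.3) for $\bar E$. These two facts contradict (A.19) and (A.20). ∎

**Proof of Corollary 1.** Rescale so that the smallest norm is one. Orthogonality gives $r_k=O(M^2)$ and $\|D_1-\Pi\|_F=O(M)$. Since $L=O(n^2/q)$, we have $M^2L=o(q)$. Hence (3.1) and $n^*\ge2\sqrt{qL}$ give $n^*\sim2\sqrt{qL}$. Also $q\max_kr_k/n^2=O(M^2/L)$. So (C2)–(C4) hold, and Theorem 1 applies. ∎

**Proof of Remark 1.** For bounded $M$ we have $\|H\|_L=O(1)$. Lemmas A.1–A.3 give

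$$\max_{j>q}\|Y'x_j\|^2=\omega^2+\Gamma(H)/n+o_P(1).$$

For $k\le q$, write $Y'x_k=Y_k'x_k+\beta_k$. Then (F1) and Lemma A.1(a) give $\|Y'x_k\|^2=\omega^2+\theta_k^2+o_P(1)$, uniformly in $k$. The ranking therefore succeeds when $\Gamma(H)/n$ stays below one by a fixed amount, and fails when it stays above one by a fixed amount. The lower bound on $\Gamma(H)$ follows from $\psi(x)\ge x^2$ for $x\ge0$. ∎

**Proof of Theorem 2.** *Part (i).* The assumptions give $d\ge4Lq^2/n^2\gg L$ and $q=o(n^2)$. Chi-squared concentration and the standard norm bound for Gaussian matrices give, uniformly in $k$,

$$\theta_k=1+o_P(1),\qquad\sum_{l\ne k}(\beta_k'\beta_l)^2=(1+o_P(1))\frac qd,\qquad\|T\|=O_P(q/d).$$

After rescaling, $\|D_1\|_F^2=(1+o_P(1))(q+\sigma^2)^2/d$ and $\|D_1\|L=o_P(N^*)$. Thus (3.1) gives $n^*\le(1+o_P(1))N^*$. Also $q\max_kr_k/n^2=O_P(1/L)$. So (C2)–(C4) hold with $M=2$, with probability tending to one.

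Fix $\tau\in(4/(4+\varepsilon),1)$, and put

$$\omega_0^2=\frac{q+\sigma^2}n,\qquad\lambda=\omega_0-\frac{q(1-\tau)}{2n\omega_0}.$$

In the rescaled model, this penalty equals $\lambda(\tau+o_P(1))$. Apply Theorem 1(i) conditionally on the coefficients, with $\varepsilon/2$ in place of $\varepsilon$.

*Part (ii).* Reveal all the important indices except one, chosen at random. The hidden index is uniform on the remaining $p-q+1$ indices. Let $\Sigma$ be $\sigma^2I/n$ plus the sum of $x_kx_k'$ over the revealed indices. Since $q/n\to\infty$, with probability tending to one $\Sigma\succeq(1-o(1))(q+\sigma^2)I/n$.

Condition on such a design. If the hidden index is $j$, the columns of $\sqrt d\,Y$ are independent $N(0,\Sigma+x_jx_j')$. Call this law $P_j$, and let $P_0$ be the law with covariance $\Sigma$. Put $u_j=x_j'\Sigma^{-1}x_j$, so that $u_j\le(1+o(1))n/(q+\sigma^2)$. Under $P_j$,

$$\log\frac{dP_j}{dP_0}\overset d=\frac{u_j}2\chi_d^2-\frac d2\log(1+u_j).$$

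Its mean is at most $du_j^2/4\le(1-\varepsilon)^2(1+o(1))L$, and its variance is $du_j^2/2=O(L)$. The success probability of any rule is at most

$$\max_jP_j\Big\{\frac{dP_j}{dP_0}>e^{(1-\varepsilon)L}\Big\}+\frac{e^{(1-\varepsilon)L}}{p-q+1}.$$

The first term tends to zero by Chebyshev's inequality, and the second because $p\ge2q$. ∎

## References

Bach, F., Jenatton, R., Mairal, J. and Obozinski, G. (2012). Optimization with sparsity-inducing penalties. *Found. Trends Mach. Learn.* **4**, 1-106.

Balkan, O., Kreutz-Delgado, K. and Makeig, S. (2014). Localization of more sources than sensors via jointly-sparse Bayesian learning. *IEEE Signal Process. Lett.* **21**, 131-134.

Bandeira, A. S., Maillard, A., Mendelson, S. and Paquette, E. (2024). Fitting an ellipsoid to a quadratic number of random points. *ALEA* **21**. arXiv:2307.01181.

Barber, R. F., Reimherr, M. and Schill, T. (2017). The function-on-scalar LASSO with applications to longitudinal GWAS. *Electron. J. Statist.* **11**, 1351-1389.

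Donoho, D. L. and Tanner, J. (2009). Counting faces of randomly projected polytopes when the projection radically lowers dimension. *J. Amer. Math. Soc.* **22**, 1-53.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proc. Nat. Acad. Sci.* **110**, 14557-14562.

Fengler, A., Haghighatshoar, S., Jung, P. and Caire, G. (2021). Non-Bayesian activity detection, large-scale fading coefficient estimation, and unsourced random access with a massive MIMO receiver. *IEEE Trans. Inform. Theory* **67**, 2925-2951.

Haghighatshoar, S. and Caire, G. (2018). Multiple measurement vectors problem: a decoupling property and its applications. arXiv preprint.

Haussler, D. and Welzl, E. (1987). ε-nets and simplex range queries. *Discrete Comput. Geom.* **2**, 127-151.

Klopp, O. and Pensky, M. (2015). Sparse high-dimensional varying coefficient model: nonasymptotic minimax study. *Ann. Statist.* **43**, 1273-1299.

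Liu, L. and Yu, W. (2018). Massive connectivity with massive MIMO, Part I: device activity detection and channel estimation. *IEEE Trans. Signal Process.* **66**, 2933-2946.

Lounici, K., Pontil, M., van de Geer, S. and Tsybakov, A. B. (2011). Oracle inequalities and optimal inference under group sparsity. *Ann. Statist.* **39**, 2164-2204.

Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Ark. Mat.* **29**, 241-260.

Obozinski, G., Wainwright, M. J. and Jordan, M. I. (2011). Support union recovery in high-dimensional multivariate regression. *Ann. Statist.* **39**, 1-47.

Pal, P. and Vaidyanathan, P. P. (2015). Pushing the limits of sparse support recovery using correlation information. *IEEE Trans. Signal Process.* **63**, 711-726.

Ramesh, L., Murthy, C. R. and Tyagi, H. (2021). Phase transitions for support recovery from Gaussian linear measurements. arXiv:2102.00235.

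Rudelson, M. and Vershynin, R. (2013). Hanson-Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* **18**, no. 82.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12**, 389-434.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using ℓ₁-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* **55**, 2183-2202.

Wei, F., Huang, J. and Li, H. (2011). Variable selection and estimation in high-dimensional varying-coefficient models. *Statist. Sinica* **21**, 1515-1540.

Yuan, M. and Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. Roy. Statist. Soc. Ser. B* **68**, 49-67.
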